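# The α-β-Condition under Over-Parametrization: Rigidity and Sharp Dependence on Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-β-condition of Islamov, Ajroldi, Orvieto and Lucchi guarantees that stochastic gradient methods converge up to an error floor. This floor is zero for models that interpolate their data. We ask whether such models satisfy the condition at all. For the square loss and bias-free ReLU networks of any depth and width, we classify the smooth interpolating minimizers near which it holds. They are lookup tables: no neuron of the last hidden layer is active on two training samples. We then measure the failure by adding label noise of size $s$ and optimizing over all $(\alpha,\beta)$. For two-layer networks of width $m$ near initialization, in the tangent-kernel scaling, the best floor has order $s/m+m^{-2}$ for smooth activations and $sm^{-1/3}+m^{-2/3}$ for ReLU. In the mean-field scaling with a large fixed output scale, it does not decay with width.

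## 1 Introduction

Convergence proofs for neural network training rest on inequalities that replace convexity. The Polyak–Łojasiewicz (PL) and Aiming conditions are known to hold for very wide networks [2, 3]. Islamov et al. [1] introduced the α-β-condition to cover smaller models. It compares each per-sample gradient with the direction to the nearest global minimizer, and it tolerates saddles and local minima.

The price is an error floor proportional to $\beta\sigma^2_{\rm int}/(\alpha-\beta)$, where $\sigma^2_{\rm int}$ measures the failure of interpolation. The authors report that $\beta\sigma^2_{\rm int}$ decreases with width, and they point out that it disappears under interpolation. They leave a theory of the dependence on width for future work.

A more basic question comes first: *does the condition survive interpolation?* Since it holds for small networks, and Aiming holds for large ones, one expects a positive answer. We show that the answer is negative, and we determine the size of the failure.

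Our contributions are the following.

1. We characterize the condition near a regular interpolating minimizer. It holds exactly when the zero set of each sample's loss is flat inside the normal spaces of the solution set (Theorem 1).

2. We solve this constraint for ReLU networks of every depth and width, with no randomness or rank assumption (Theorem 2). The method also applies to linear networks, networks with biases and matrix factorization.

3. We bound the best floor, over all admissible $(\alpha,\beta)$, by two geometric quantities (Theorem 3). Whenever the condition fails in Theorem 2, the floor stays bounded away from zero as the label noise vanishes.

4. We prove matching upper and lower bounds on the best floor of wide two-layer networks (Theorem 4).

## 2 Related work

### 2.1 Function classes in optimization

PL and Aiming constrain the averaged loss. Liu et al. [3] prove that Aiming holds near the minimizers of any sufficiently smooth loss with quadratic growth, and on balls around the initialization of wide networks. Conditions on the individual losses appear in the star-convex paths of Zhou et al. [4], in the analysis of Polyak stepsizes by Gower et al. [5], and in the framework of Riabinin et al. [6], which contains the α-β-condition. They are useful when the stepsize depends on the sample, as in SPS$_{\max}$ and NGN.

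Several negative results are known. Curved solution sets prevent local convexity [2], and they can prevent quasar-convexity around a fixed minimizer [3]. Aiming at the *nearest* minimizer was designed to avoid these obstructions. Safran et al. [7] show that PL fails near the minimizers of an over-parametrized teacher–student population loss. Our obstruction uses the nearest minimizer, and it occurs even where PL and Aiming both hold.

### 2.2 Limitations of existing results

**Necessity of a residual.** The verifications for matrix factorization and two-layer networks in [1, Examples 4 and 5] assume that no sample is fitted exactly. Their constants diverge as the residuals vanish. To our knowledge, it was not known whether this divergence is necessary.

**Lack of sharp constants.** On a fixed ball, the usual bounds on the linearization error of a width-$m$ network have order $m^{-1/2}$ for smooth activations [2, 3] and $m^{-1/6}$ for ReLU [8], up to logarithms. We show that the quantity governing the α-β-condition is the square of these, and we give matching lower bounds.

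**Borrowed tools.** The rescaling symmetry of ReLU networks is standard [9]. The output scale and paired initialization come from [10], and the count of neurons that change sign follows [8]. A gain from $m^{-1/2}$ to $m^{-1}$, similar to ours, is known for the drift of the tangent kernel along gradient flow [11, 12].

## 3 The α-β-condition under interpolation

**Setting.** Let $f=\frac1n\sum_i f_i$ have minimum $f^*$ and set of minimizers $\mathcal S$. Put $f_i^*=\min f_i$ and $\sigma^2_{\rm int}=f^*-\frac1n\sum_i f_i^*$.

**Definition 1** ([1]). Let $\alpha>\beta>0$. The α-β-condition holds on $\mathcal X$ if every $x\in\mathcal X$ has a nearest point $x_p\in\mathcal S$ such that, for all $i$,
$$\langle\nabla f_i(x),x-x_p\rangle\ge\alpha\big(f_i(x)-f_i(x_p)\big)-\beta\big(f_i(x)-f_i^*\big).\tag{1}$$

We study least squares. The model predicts $\Phi_i(x)$ on sample $i$, and
$$r_i(x)=\Phi_i(x)-y_i,\qquad f_i=\tfrac12r_i^2,\qquad \mathcal S=\{x:r(x)=0\}\neq\emptyset .$$
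Then (1) reads $\langle\nabla f_i(x),x-x_p\rangle\ge(\alpha-\beta)f_i(x)$. For ReLU, the derivative at zero may be any fixed number in $[0,1]$. All our negative results are witnessed at points of differentiability.

Define the *misalignment* of $\mathcal X$ by
$$E_-(\mathcal X)=\sup\big\{|r_i(x)|:\ x\in\mathcal X,\ i\le n,\ \ r_i(x)\langle\nabla\Phi_i(x),x-x_p\rangle\le0\text{ for every nearest }x_p\big\},$$
with $\sup\emptyset=0$. If $E_-(\mathcal X)>0$, the condition fails on $\mathcal X$ for every pair $(\alpha,\beta)$.

For $q\in\mathcal S$, let $N_q$ be the span of $\nabla\Phi_1(q),\dots,\nabla\Phi_n(q)$. All proofs are in Appendix A.

**Theorem 1.** *Let the $\Phi_i$ be $C^2$ near $p\in\mathcal S$, with linearly independent gradients at $p$. The following are equivalent.*

*(a) The α-β-condition holds on a neighborhood of $p$ for some $\alpha>\beta>0$.*

*(b) $E_-(U)=0$ for some neighborhood $U$ of $p$.*

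*(c) There is $\rho>0$ such that, for all $i$ and all $q\in\mathcal S$ with $\|q-p\|<\rho$,*
$$\Phi_i(q+u)=y_i\quad\text{whenever } u\in N_q,\ \ u\perp\nabla\Phi_i(q),\ \ \|u\|<\rho.\tag{2}$$

*In this case every pair with $0<\alpha-\beta<2$ works on a sufficiently small neighborhood.*

Thus a normal displacement that preserves a prediction to first order must preserve it exactly. A single neuron already violates this.

**Example 1.** Let $\Phi_i(v,w_1,w_2)=vw_i$ and $y_i=1$ for $i=1,2$, and take $p=(1,1,1)$. The vector $u=(1,-1,2)$ lies in $N_p$ and is orthogonal to $\nabla\Phi_1(p)$, but $\Phi_1(p+tu)=1-t^2$. For small $t$, the point $x=p+tu+\frac34t^2\nabla\Phi_1(p)$ has nearest minimizer $p$, and
$$\langle\nabla f_1(x),x-p\rangle=-t^4/4+O(t^6).$$

### 3.1 Theoretical verification for neural networks

Consider a fully connected network with $H\ge2$ layers, all of them trained:
$$\Phi_i(x)=W_H\,\phi\big(W_{H-1}\cdots\phi(W_1a_i)\big),\qquad \phi(z)=\max\{z,0\}.$$
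A neuron is *active* on a sample if its pre-activation is positive. Two samples $i\ne l$ *overlap* if at least one of the following holds:

- a neuron of the last hidden layer is active on both;
- each of two consecutive hidden layers contains a neuron active on both;
- a neuron of the first hidden layer is active on both, and $\langle a_i,a_l\rangle\ne0$.

**Theorem 2.** *Assume that the inputs are pairwise non-parallel and the labels are nonzero. Let $p\in\mathcal S$ have no vanishing pre-activation. The α-β-condition holds on some neighborhood of $p$, for some $\alpha>\beta>0$, if and only if no two samples overlap at $p$. If two samples overlap, then $E_-(U)>0$ for every neighborhood $U$ of $p$.*

For two layers, the criterion says that every neuron is active on at most one training input. At any depth, the last hidden layer must store each label in its own group of neurons. One shared neuron there breaks the condition, however wide the network is.

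In each of the next three examples, $E_-(U)>0$ for every neighborhood $U$ of the stated minimizer.

**Example 2** (linear networks). Take $\phi(z)=z$ and $n\ge2$, with data as in Theorem 2. The conclusion holds at every interpolating minimizer.

**Example 3** (biases). Give every layer of the ReLU network a trainable bias, including the output layer. Let $h_k$ be the activation vector of hidden layer $k$, and let $\delta_k$ be the gradient of the output with respect to that layer's pre-activations. The conclusion holds at every interpolating minimizer with no vanishing pre-activation, provided that two samples with distinct inputs satisfy $\prod_{k<H}\langle h_k,\delta_k\rangle\neq0$.

**Example 4** (matrix factorization). Let $\Phi_{jk}(W,Z)=\langle w_j,z_k\rangle$, with labels $Y_{jk}$. If some row of $Y$ has two nonzero entries, the conclusion holds at every exact factorization. Hence the noise assumption in [1, Example 4] cannot be dropped.

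## 4 The optimal error floor

### 4.1 Approaching interpolation

To make $\sigma^2_{\rm int}$ positive without moving $\mathcal S$, present each input twice, with labels $y_i\pm s$ for some $s>0$. Assume that $\Phi_i$ attains both values. The $2n$ losses are $\frac12(r_i\mp s)^2$. Their average is $f+s^2/2$, and $\sigma^2_{\rm int}=s^2/2$. Define
$$F_s(\mathcal X)=\inf\Big\{\frac{\beta\sigma^2_{\rm int}}{\alpha-\beta}:\ \text{the noisy problem satisfies (1) on }\mathcal X\Big\}.$$
The stepsize-independent term in the SGD bound of [1, Theorem 1] is twice the quantity minimized here.

The error of linearizing at $x$ and evaluating at a nearest minimizer is
$$\Delta_i(x,x_p)=\langle\nabla\Phi_i(x),x-x_p\rangle-r_i(x).$$
Let $E_+(\mathcal X)$ be the supremum of $|\Delta_i(x,x_p)|$ over all $i$, all $x\in\mathcal X$ and all nearest points $x_p$.

**Theorem 3.** *For every $\mathcal X$,*
$$sE_-+\tfrac12E_-^2\ \le\ F_s(\mathcal X)\ \le\ sE_++\tfrac12E_+^2 .$$
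*Every admissible pair satisfies $\alpha/(\alpha-\beta)\ge(1+E_-/s)^2$. Conversely, every pair with $\beta=\alpha-1>0$ and $\alpha\ge(1+E_+/s)^2$ is admissible.*

The nonlinearity of the model therefore acts like additional label noise. Suppose $\mathcal X$ contains a neighborhood of a minimizer with overlapping samples, as in Theorem 2. Then $\beta/(\alpha-\beta)$ grows at least like $1/\sigma^2_{\rm int}$ as $s\to0$, and the floor does not tend to zero.

### 4.2 Dependence on width

Consider two-layer networks with fixed output signs and output scale $\kappa$:
$$\Phi_i(W)=\frac{\kappa}{m}\sum_{j=1}^m\varepsilon_j\,\phi(w_j\cdot a_i),\qquad \mathcal X=\Big\{W:\|W-W^0\|_F\le \frac{R\sqrt m}{\kappa}\Big\}.$$
The width $m$ is even. For $j\le m/2$, the vectors $w_j^0$ are independent standard Gaussians and $\varepsilon_j=1$. The other half repeats the same vectors with $\varepsilon_j=-1$. The choice $\kappa=\sqrt m$ is the tangent-kernel scaling, and fixed $\kappa$ is the mean-field scaling.

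**Assumption 1.** The inputs are unit vectors and $0<|a_1\cdot a_2|<1$. The matrix
$$G_{il}=(a_i\cdot a_l)\,\mathbb E_{w\sim\mathcal N(0,I)}\big[\phi'(w\cdot a_i)\phi'(w\cdot a_l)\big]$$
is positive definite, and $R^2>y^\top G^{-1}y$.

Positive definiteness is standard. For ReLU it holds whenever the inputs are pairwise non-parallel [13]. The bound on $R$ puts an interpolant of the limiting linear model inside the ball.

**Assumption 2.** One of the following holds.

- The activation is $C^4$, its derivatives of orders one to four are bounded, and $\phi''$ is integrable and not identically zero. Set $\nu=2$. This covers tanh, sigmoid, softplus and GELU.
- The activation is ReLU. Set $\nu=2/3$.

**Theorem 4.** *Under Assumptions 1 and 2, there are $C_1,C_2>0$, depending only on $\phi$, $R$ and the data, with the following property. For each $\delta>0$ there is $\kappa_0$ such that, whenever $\kappa\ge\kappa_0$ and $m\ge\kappa^2$, the following statements hold with probability at least $1-\delta$. The ball $\mathcal X$ meets $\mathcal S$, and*
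$$E_-(\mathcal X)\ge C_1\kappa^{-\nu},\qquad |\Delta_i(x,x_p)|\le C_2\kappa^{-\nu}\|r(x)\|\quad\text{on }\mathcal X.\tag{3}$$
*Moreover, for all $s\in(0,1]$,*
$$C_1\big(s\kappa^{-\nu}+\kappa^{-2\nu}\big)\le F_s(\mathcal X)\le C_2\big(s\kappa^{-\nu}+\kappa^{-2\nu}\big).$$

**Table 1.** Order of the best floor. In every case, no pair $(\alpha,\beta)$ is admissible at $s=0$.

| Scaling | Smooth activation | ReLU |
|---|---|---|
| Tangent kernel, $\kappa=\sqrt m$ | $s/m+m^{-2}$ | $sm^{-1/3}+m^{-2/3}$ |
| Mean field, fixed $\kappa\ge\kappa_0$ | constant in $m$ | constant in $m$ |

The improvement over the usual linearization bounds comes from using the nearest minimizer. The vector $x-x_p$ is a combination of $n$ gradients, so it is spread evenly over the neurons.

**Remark 1.** In this regime the floor is a limitation of the condition rather than of the optimizer. For the noiseless problem, (3) gives
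$$\langle\nabla f_i(x),x-x_p\rangle=r_i^2+r_i\Delta_i\ \ge\ f_i(x)-\xi f(x),\qquad \xi=nC_2^2\kappa^{-2\nu}.\tag{4}$$
Take an SPS$_{\max}$ step from $x\in\mathcal X$, with stepsize $\min\{f_i/\|\nabla f_i\|^2,\gamma_{\rm b}\}\in[\gamma_{\min},\gamma_{\rm b}]$. Expanding $\|x^+-x_p\|^2$ yields
$$\mathbb E\,{\rm dist}(x^+,\mathcal S)^2\le{\rm dist}(x,\mathcal S)^2-(\gamma_{\min}-2\xi\gamma_{\rm b})f(x),$$
which has no additive error. Also, (3) implies Aiming with constant $2-O(\kappa^{-\nu})$. For smooth activations and $\kappa=\sqrt m$ this is $2-O(1/m)$. The estimates of [3], which cover more architectures, give $2-\widetilde O(m^{-1/2})$.

## 5 Conclusion, potential extensions, and limitations

Interpolation removes the slack in the α-β-condition. What remains forces a ReLU network to use separate last-layer neurons for separate samples. With label noise, the best floor does decrease with width in the tangent-kernel scaling, at the rates in Table 1. Inequality (4) suggests a version of the condition that wide networks satisfy at interpolation.

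Our results concern the per-sample condition and the square loss. They do not contradict the experiments of [1], which use minibatch losses along training trajectories. Theorem 4 fixes the data and the output layer, and it does not track the dependence on $n$. Minibatch losses, weight decay and sharp rates for deep networks are not treated here.

## A Missing proofs

### A.1 Proof of Theorem 1

The first lemma needs no rank assumption.

**Lemma 1.** *Let all $\Phi_l$ be $C^2$ on a neighborhood $U$ of $q\in\mathcal S$. Assume $E_-(U)=0$ and $\nabla\Phi_i(q)\ne0$. Then (2) holds at $q$, for this $i$ and some $\rho>0$.*

*Proof.* Let $M$ bound the Hessians on a ball around $q$ inside $U$. Choose $\Gamma$ so that each $u\in N_q$ can be written as $\sum_lc_l\nabla\Phi_l(q)$ with $\|c\|_1\le\Gamma\|u\|$.

Let $u\in N_q$ be small. Any $q'\in\mathcal S$ at least as close to $q+u$ as $q$ satisfies $\|q'-q\|\le2\|u\|$. Since $\Phi_l(q')=\Phi_l(q)$, Taylor's formula gives $|\langle\nabla\Phi_l(q),q'-q\rangle|\le\frac M2\|q'-q\|^2$. Hence
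$$\|q+u-q'\|^2-\|u\|^2\ge(1-M\Gamma\|u\|)\|q'-q\|^2 .$$
So $q$ is the unique nearest minimizer of $q+u$. The same applies to $tu$ for $t\in[0,1]$, and $E_-(U)=0$ then implies that
$$t\mapsto r_i(q+tu)^2\quad\text{is nondecreasing on }[0,1].\tag{5}$$

Let $v=\nabla\Phi_i(q)/\|\nabla\Phi_i(q)\|$. Take a small nonzero $u_0\in N_q$ orthogonal to $v$. We have
$$r_i\big(q+u_0\pm\|u_0\|v\big)=\pm\|u_0\|\,\|\nabla\Phi_i(q)\|+O(M\|u_0\|^2).$$
These two values have opposite signs. Thus $r_i(q+u)=0$ for some $u=u_0+\tau v$ with $|\tau|\le\|u_0\|$. By (5), $r_i(q+tu)=0$ for all $t\in[0,1]$. Differentiating at $t=0$ gives $\tau=0$, so $r_i(q+u_0)=0$. ∎

The implication (a)⇒(b) is immediate. If the gradients are independent at $p$, then $M$, $\Gamma$ and $1/\|\nabla\Phi_i(q)\|$ are uniformly bounded for $q$ near $p$. The radius in Lemma 1 is then uniform, which proves (b)⇒(c).

Assume (c). Let $x$ be near $p$, and let $q$ be a nearest minimizer. Then $q$ is near $p$, and $u=x-q\in N_q$ by the Lagrange multiplier rule. Fix $i$ and write $u=u_0+\tau v$ as above. By (2), both $r_i(q+u_0)$ and $\langle\nabla\Phi_i(q+u_0),u_0\rangle$ vanish. Therefore
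$$r_i(x)=\tau\big(\|\nabla\Phi_i(q)\|+O(\|u\|)\big)$$
and
$$\langle\nabla\Phi_i(x),u\rangle=\langle\nabla\Phi_i(x)-\nabla\Phi_i(q+u_0),u_0\rangle+\tau\langle\nabla\Phi_i(x),v\rangle=\tau\big(\|\nabla\Phi_i(q)\|+O(\|u\|)\big).$$
It follows that $\langle\nabla f_i(x),u\rangle=(2+O(\|u\|))f_i(x)$. This proves (a) and the last assertion. ∎

### A.2 Proof of Theorem 2

The idea is to apply Lemma 1 along an orbit of the rescaling symmetry. Rescaling can move the hyperplane in (2), but it does not change the leading term of the network.

Write $K_{il}=\langle\nabla\Phi_i(q),\nabla\Phi_l(q)\rangle$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Lemma 2.** *Suppose each $\Phi_l$ agrees with a polynomial $P_l$ on a neighborhood $U$ of $q\in\mathcal S$, and $E_-(U)=0$. Partition the coordinates into blocks $B$. Let $D_t$ multiply block $B$ by $\chi_B(t)$, where the $\chi_B$ are distinct Laurent monomials in a positive vector $t$. Assume $P_l\circ D_t=P_l$ for all $l$ and $t$.*

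*Suppose $P_i$ is nonconstant and its top-degree homogeneous part $\bar P_i$ satisfies $\bar P_i(\nabla\Phi_i(q))\ne0$. Then, for all $l$ and $B$,*
$$\langle\nabla_B\Phi_i(q),\nabla_B\Phi_l(q)\rangle=\frac{K_{il}}{K_{ii}}\|\nabla_B\Phi_i(q)\|^2.\tag{6}$$

*Proof.* Put $g(c)=\sum_lc_l\nabla\Phi_l(q)$ and $Q(c)=\bar P_i(g(c))$. The polynomial $Q$ is nonzero because $Q(e_i)\ne0$.

For $t$ near $\mathbf 1$, the point $D_tq$ is a minimizer close to $q$, and $\nabla\Phi_l(D_tq)=D_t^{-1}\nabla\Phi_l(q)$. So $u=D_t^{-1}g(c)$ lies in $N_{D_tq}$. Its inner product with $\nabla\Phi_i(D_tq)$ is the linear form
$$\lambda_t(c)=\sum_B\chi_B(t)^{-2}\langle\nabla_B\Phi_i(q),g_B(c)\rangle,\qquad\text{with }\lambda_t(e_i)>0.$$

If $\lambda_t(c)=0$, Lemma 1 shows that the polynomial $\tau\mapsto P_i(D_tq+\tau u)$ is constant. Hence $\bar P_i(u)=0$. Since $\bar P_i$ is also invariant under $D_t$, we get $Q(c)=0$.

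Thus $\lambda_t$ divides $Q$. A nonzero polynomial has finitely many linear factors up to scaling. The form $\lambda_t/\lambda_t(e_i)$ is continuous in $t$, so it is constant near $t=\mathbf 1$. This gives
$$\lambda_t(e_l)=\frac{K_{il}}{K_{ii}}\lambda_t(e_i).$$
Distinct Laurent monomials are linearly independent on open sets. Comparing their coefficients proves (6). ∎

**The hypotheses of Lemma 2.** Near $p$ the activation patterns are fixed. So $\Phi_i$ equals the homogeneous polynomial
$$P_i=W_HM_{H-1}W_{H-1}\cdots M_1W_1a_i,$$
where the $M_k$ are the diagonal 0–1 masks of sample $i$.

Assign $t_b>0$ to each hidden neuron $b$. Multiply its incoming weights by $t_b$ and divide its outgoing weights by $t_b$. This preserves every $P_i$. Take as blocks the rows of $W_1$ and the individual entries of $W_2,\dots,W_H$. Their monomials have the forms $t_b$, $t_{b'}/t_b$ and $1/t_b$, and they are all distinct.

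Fix $q\in\mathcal S$ near $p$ and a sample $i$. Define $h_k$ and $\delta_k$ as in Example 3, with $h_0=a_i$ and $\delta_H=1$. Then $\nabla_{W_k}\Phi_i=\delta_kh_{k-1}^\top$. For $k<H$ we also have $M_k\delta_k=\delta_k$ and $\langle h_k,\delta_k\rangle=y_i$. Substituting the gradients for the weights gives
$$P_i(\nabla\Phi_i(q))=\|a_i\|^2\prod_{k=1}^{H-1}\langle h_k,\delta_k\rangle=\|a_i\|^2y_i^{H-1}\ne0.\tag{7}$$

**Necessity.** Suppose $E_-(U)=0$ for a neighborhood $U$ of $p$. Then (6) holds for all $i,l$ at every $q\in\mathcal S$ near $p$.

Let $i\ne l$. Since $y_i\neq0$, some output weight $w$ has $\partial_w\Phi_i\ne0$. By (6), $\partial_w\Phi_l=(K_{il}/K_{ii})\,\partial_w\Phi_i$.

Suppose $K_{il}\ne0$. Then $\partial_w\Phi_l\ne0$, and exchanging $i$ and $l$ gives $K_{il}^2=K_{ii}K_{ll}$. The two gradients are therefore parallel. Their first-layer parts are nonzero rank-one matrices with row spaces $\mathbb Ra_i$ and $\mathbb Ra_l$. This contradicts the assumption on the inputs. So $K_{il}=0$, and (6) becomes
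$$\langle\nabla_B\Phi_i(q),\nabla_B\Phi_l(q)\rangle=0\quad\text{for all }B,\ i\ne l,\text{ and }q\in\mathcal S\text{ near }p.\tag{8}$$

Say that a sample *uses* a weight of $W_2,\dots,W_H$ if both endpoints of the weight are active on it. The output counts as active. Call such a weight *shared* if two samples use it. Call a row of $W_1$ shared if its neuron is active on two non-orthogonal inputs. Some pair of samples overlaps exactly when some block is shared.

Suppose a shared block exists. Choose one, $B$, in the highest possible layer $k$, and let $i,l$ share it. If $k=H$, the left side of (8) is a product of two positive activations, which is a contradiction.

If $k<H$, let $b$ be the neuron that $B$ feeds. The left side of (8) equals $\delta^{(i)}_k(b)\,\delta^{(l)}_k(b)$ times a nonzero factor. That factor is either a product of positive activations or $\langle a_i,a_l\rangle$.

Now $\delta_k^{(i)}(b)$ is a sum over the active paths from $b$ to the output. Such paths exist, because $y_i\ne0$ forces an active neuron in each layer. It is thus a nonzero polynomial in the weights above layer $k$ that $i$ uses. By the choice of $k$, no other sample uses these weights.

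Perturb them slightly so that $\delta_k^{(i)}(b)\ne0$. Then multiply the output weights used by $i$ by $y_i/\Phi_i$, which is close to one. This restores the prediction for $i$ and leaves the other predictions unchanged. Repeat for $l$. The resulting minimizer is near $p$ and violates (8).

**Sufficiency.** Suppose no block is shared. Let $V_i$ be the span of the weight coordinates used by $i$, together with the direction $a_i$ in each row of $W_1$ active on $i$. These subspaces are mutually orthogonal. Near $p$, the function $\Phi_i$ depends only on the projection of $x$ onto $V_i$.

The gradients $\nabla\Phi_i\in V_i$ are nonzero by (7), so they are independent. If $u\in N_q$ is orthogonal to $\nabla\Phi_i(q)$, then $u\perp V_i$. Hence (2) holds, and Theorem 1 applies. ∎

### A.3 Proofs of Examples 2–4

In each case, suppose that $E_-(U)=0$ for some neighborhood $U$.

*Example 2.* The derivation of (8) holds with $M_k=I$. Replace $(W_H,W_{H-1})$ by $(W_HA^{-1},AW_{H-1})$ for a generic $A$ near the identity. This gives a nearby minimizer at which all last-layer activations are nonzero, contradicting (8).

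*Example 3.* Put each first-layer bias in the block of its row, and make every other bias a separate block. A hidden bias has monomial $t_b$ and the output bias has monomial $1$, so the monomials remain distinct. As in (7),
$$\bar P_i(\nabla\Phi_i)=(1+\|a_i\|^2)\prod_{k<H}\langle h_k,\delta_k\rangle,$$
which is nonzero for both given samples $i,l$. Applying (6) to the output bias gives $K_{ii}=K_{il}=K_{ll}$. Thus $\nabla\Phi_i=\nabla\Phi_l$. The first-layer parts are $(\delta_1a^\top,\delta_1)$ with $\delta_1\ne0$, so $a_i=a_l$. This is a contradiction.

*Example 4.* Let $Y_{jk}$ and $Y_{jk'}$ be nonzero, with $k\neq k'$. Use the blocks $W,Z$ and the symmetry $(tW,Z/t)$. We have $P_{jk}(\nabla\Phi_{jk})=Y_{jk}\ne0$. The $Z$-gradients of the two entries are nonzero and orthogonal. So (6) forces the full gradients to be orthogonal, which means $\langle z_k,z_{k'}\rangle=0$.

The same must hold at every nearby minimizer $(A^{-\top}W,AZ)$. It fails when $A^\top A=I+\epsilon(z_kz_{k'}^\top+z_{k'}z_k^\top)$ with small $\epsilon\neq0$. ∎

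### A.4 Proof of Theorem 3

Write $\varrho=r_i(x)\mp s$. For the noisy losses, (1) reads
$$\varrho\,(r_i+\Delta_i)\ge\tfrac12(\alpha-\beta)\varrho^2-\tfrac12\alpha s^2.\tag{9}$$

For the upper bound, take $\alpha-\beta=1$. Completing the square gives
$$\varrho(r_i+\Delta_i)-\tfrac12\varrho^2=\tfrac12\varrho^2+\varrho(\Delta_i\pm s)\ge-\tfrac12(s+E_+)^2.$$
So (9) holds when $\alpha\ge(1+E_+/s)^2$.

For the lower bound, take $x$ and $i$ as in the definition of $E_-$, with $r_i(x)\neq0$. Choose the label for which $\varrho={\rm sign}(r_i)(|r_i|+s)$. The left side of (9) is nonpositive for every nearest point. Hence $\alpha s^2\ge(\alpha-\beta)(|r_i|+s)^2$. Now take the supremum.

Both bounds on $F_s$ follow from
$$\frac{\beta\sigma^2_{\rm int}}{\alpha-\beta}=\frac{s^2}2\Big(\frac{\alpha}{\alpha-\beta}-1\Big).\qquad∎$$

### A.5 Proof of Theorem 4

It suffices to consider an arbitrary sequence with $\kappa\to\infty$ and $m\ge\kappa^2$. Change coordinates by
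$$w_j(x)=w_j^0+\varepsilon_jx_j/\kappa,\qquad \langle x,x'\rangle=\frac1m\sum_jx_j\cdot x_j'.$$
This is a similarity, so it preserves nearest points, $\Delta_i$ and $E_\pm$. Now $\mathcal X=\{\|x\|\le R\}$ and $\Phi(0)=0$. Put $z_{jl}(x)=w_j(x)\cdot a_l$. The $j$th block of $\nabla\Phi_l(x)$ is $\phi'(z_{jl}(x))a_l$.

For a vector field $h$, write $[h]=(h(w_j^0))_{j\le m}$. Let $J_l(w)=\phi'(w\cdot a_l)a_l$ and $\mathbf Jc=\sum_lc_l[J_l]$.

We work on an event of probability $1-o(1)$ with two properties.

- The finitely many averages of fixed bounded functions of $w_j^0$ used below are within $o(1)$ of their means. In particular, $\langle[J_i],[J_l]\rangle=G_{il}+o(1)$.
- The empirical distribution functions of $w_j^0\cdot a_l$ are uniformly within $\kappa^{-5/6}$ of their means. So is the fraction $|I|/m$ in Step 4.

These follow from the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, since there are at least $\kappa^2/2$ independent neurons.

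**Step 1: nearest minimizers.** We claim that, on any fixed ball, every Clarke subgradient of $\Phi_l$ is within $o(1)$ of $[J_l]$. For smooth $\phi$ the error is $O(1/\kappa)$.

For ReLU, put $\mu=\kappa^{-2/3}$. The fraction of neurons with $|w_j^0\cdot a_l|\le2\mu$ is $O(\mu)$. By Markov's inequality, the fraction with $|x_j|\ge\kappa\mu$ is $O((\kappa\mu)^{-2})=O(\mu)$. Therefore
$$\text{all but a fraction }O(\mu)\text{ of the }z_{jl}(x)\text{ keep their initial sign and have }|z_{jl}(x)|>\mu.\tag{10}$$
The error is then $O(\sqrt\mu)$, which proves the claim. Consequently, on fixed balls,
$$\Phi_l(x)-\Phi_l(x')=\langle[J_l],x-x'\rangle+o(1)\|x-x'\|.\tag{11}$$

In particular, $\Phi(\mathbf Jc)=Gc+o(1)$ for bounded $c$. Apply Brouwer's theorem to $c\mapsto c-G^{-1}(\Phi(\mathbf Jc)-y)$ on a small ball around $G^{-1}y$. It yields a minimizer of squared norm $y^\top G^{-1}y+o(1)<R^2$. The intermediate value theorem also shows that $\Phi_i$ attains every value in $[y_i-1,y_i+1]$.

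Let $x\in\mathcal X$, let $q$ be any nearest minimizer, and put $u=x-q$. Then $\|u\|\le2R$. The multiplier rule for locally Lipschitz equality constraints [14, Theorem 6.1.1] gives $(c_0,c)\ne0$ and Clarke subgradients $g_l\in\partial\Phi_l(q)$ with $c_0u=\sum_lc_lg_l$. The $g_l$ are independent, so we may take $c_0=1$. Thus
$$u_j=\sum_lc_l\,d_{jl}\,a_l,\qquad u=\mathbf Jc+o(1)\|c\|,\qquad r(x)=Gc+o(1)\|c\|.\tag{12}$$
Here $d_{jl}=\phi'(z_{jl}(q))$, except at a ReLU kink, where $d_{jl}\in[0,1]$. It follows that
$$\max_j|u_j|=O(\|c\|)=O(\|r(x)\|)=O(1).$$

**Step 2: reduction of the lower bound.** Put $\omega=a_1\cdot a_2$ and $\bar c=\tau(-G_{12},G_{11},0,\dots,0)$. Then $(G\bar c)_1=0$. Define
$$\bar x(t)=\mathbf J(G^{-1}y+\bar c+te_1).$$
Fix $\tau$ with $\tau\omega>0$, small enough that $\lim\|\bar x(0)\|<R$.

We will modify $\bar x(t)$ to obtain a bounded continuous path $x(t)$, for $|t|\le1$, with two properties.

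(i) Uniformly in $t$, we have $r(x(t))=G(\bar c+te_1)+o(1)$.

(ii) There is a constant $\Lambda\ne0$ with the following property. If $t=o(1)$, then $x(t)$ lies in the interior of $\mathcal X$, and $\Delta_1(x(t),q)=(\Lambda+o(1))\kappa^{-\nu}$ for every nearest $q$.

By (i), $r_1(x(t))=tG_{11}+o(1)$. So some $t=o(1)$ has $r_1(x(t))=-\frac12\Lambda\kappa^{-\nu}$. By (ii), $r_1+\Delta_1$ has the opposite sign there. Hence $E_-(\mathcal X)\ge\frac12|\Lambda|\kappa^{-\nu}$.

When proving (ii), we may use $c=\bar c+o(1)$, which follows from (i) and (12).

**Step 3: smooth activations.** Fix $i$ and define
$$\zeta_c(w)=\sum_lc_l\,\phi'(w\cdot a_l)\,(a_l\cdot a_i),\qquad T_c(w)=\phi''(w\cdot a_i)\,\zeta_c(w)^2 .$$
By (12), $u_j\cdot a_i=\zeta_c(w_j(q))$. Integration by parts gives
$$\Delta_i=\int_0^1t\,\nabla^2\Phi_i(q+tu)[u,u]\,dt=\frac1{\kappa m}\sum_j\varepsilon_j(u_j\cdot a_i)^2\int_0^1t\,\phi''\Big(z_{ji}(q)+\frac{t\varepsilon_j\,u_j\cdot a_i}{\kappa}\Big)dt.$$

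Expand first in $t$, and then expand $w_j(q)$ around $w_j^0$. The term $\sum_j\varepsilon_jT_c(w_j^0)$ vanishes by pairing. The remainders are controlled by the derivative bounds and by $\frac1m\sum_j|q_j|^2\le9R^2$. We obtain
$$\kappa^2\Delta_i=\tfrac12\langle[\nabla T_c],q\rangle+\frac1{3m}\sum_j\phi'''(w_j^0\cdot a_i)\,\zeta_c(w_j^0)^3+O(\|c\|^2/\kappa).\tag{13}$$
Every term is $O(\|c\|^2)$, which proves the upper bound in (3).

Now take $i=1$. Let $\eta$ be the component of $\nabla T_{\bar c}$ orthogonal to $J_1,\dots,J_n$ in Gaussian $L^2$. It is a bounded vector field. We claim that $\eta\ne0$.

Otherwise $T_{\bar c}$ is a constant plus a linear combination of the ridge functions $\phi(w\cdot a_l)$. Restrict to ${\rm span}(a_1,a_2)$, with coordinates $z_1=w\cdot a_1$ and $z_2=w\cdot a_2$. Each ridge function is annihilated by a nonzero directional derivative in this plane. The product of these derivatives annihilates $T_{\bar c}$ as a distribution. It therefore also annihilates
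$$\partial_{z_2}T_{\bar c}=2\bar c_2\omega\,\phi''(z_1)\phi''(z_2)\big(\bar c_1\phi'(z_1)+\bar c_2\omega\,\phi'(z_2)\big).$$
This function is integrable. Its Fourier transform is continuous and vanishes outside finitely many lines, so the function is zero. But on a rectangle where $\phi''(z_1)\phi''(z_2)\ne0$, the last factor is nonconstant in $z_2$, because $\bar c_2\omega\ne0$. This contradiction proves the claim.

Set $x(t)=\bar x(t)+\lambda[\eta]$. Property (i) follows from (11) and orthogonality. For $t=o(1)$, equation (12) gives $q=\mathbf JG^{-1}y+\lambda[\eta]+o(1)$. By (13),
$$\kappa^2\Delta_1=A+\tfrac12\lambda\|\eta\|_{L^2}^2+o(1),$$
where the constant $A$ does not depend on $\lambda$. Choose a small $\lambda$ for which this limit is nonzero. This proves (ii).

**Step 4: ReLU.** Since $\phi(z)=z\phi'(z)$,
$$\Delta_i=\frac1m\sum_j\varepsilon_j\,\kappa\Big(\phi(z_{ji}(q))-\phi'(z_{ji}(x))\,z_{ji}(q)\Big).\tag{14}$$
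Each summand is bounded in absolute value by $|u_j\cdot a_i|=O(\|c\|)$. It vanishes unless zero lies between $z_{ji}(x)$ and $z_{ji}(q)$, and this requires $|z_{ji}(x)|=O(1/\kappa)$. By (10), $|\Delta_i|=O(\mu\|c\|)$. This proves the upper bound in (3).

For the lower bound, we move a fraction of order $\mu$ of the neurons next to the kink of the first sample. For a small fixed $\lambda>0$, let
$$I=\{j\le m/2:\ 0<w_j^0\cdot a_1<\lambda\mu,\ \ w_j^0\cdot a_2>1\}.$$
Since $|\omega|<1$, we have $|I|/m=(b_0\lambda+o(1))\mu$ for a constant $b_0>0$ depending only on $\omega$. Define
$$x(t)_j=\big(\kappa^{-1}-\kappa\,w_j^0\cdot a_1\big)a_1\quad(j\in I),\qquad x(t)_j=\bar x(t)_j\quad(j\notin I).$$
Then $z_{j1}(x(t))=\kappa^{-2}$ for $j\in I$.

Because $\kappa^2\mu^3=1$, we have $\|x(t)\|^2\le\|\bar x(t)\|^2+b_0\lambda^3+o(1)$. So $x(t)$ lies in the interior of $\mathcal X$ when $\lambda$ is small and $t=o(1)$. The modification changes each $\langle[J_l],x\rangle$ by $O(\kappa\mu^2)=o(1)$. Thus (11) gives (i).

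Let $t=o(1)$ and $j\in I$. We have $z_{j2}(q)\ge1-o(1)$, so $d_{j2}=1$. Also $G_{11}=\frac12$ and $G_{12}=\omega\pi_{12}$, where
$$\pi_{12}=\mathbb P(w\cdot a_1>0,\ w\cdot a_2>0)<\tfrac12.$$
By (12), uniformly over $j\in I$,
$$u_j\cdot a_1=\tau\omega\big(\tfrac12-\pi_{12}d_{j1}\big)+o(1).$$
This is bounded below by a positive constant. Hence $z_{j1}(q)=\kappa^{-2}-u_j\cdot a_1/\kappa<0$, and so $d_{j1}=0$. The $j$th summand of (14) is therefore $\tau\omega/2+o(1)$.

For $j\notin I$, we have $|x(t)_j|=O(1)$. A nonzero summand then requires $|w_j^0\cdot a_1|=O(1/\kappa)$. Such neurons form a fraction $O(\kappa^{-5/6})=o(\mu)$. Altogether,
$$\Delta_1=\big(\tfrac12b_0\lambda\tau\omega+o(1)\big)\mu,$$
which proves (ii). These estimates persist under sufficiently small perturbations of $x(t)$. The witnessing point can therefore be chosen with no vanishing pre-activation.

We have proved (3) in both cases. Since $\|r\|=O(1)$ on $\mathcal X$, it gives $E_+(\mathcal X)=O(\kappa^{-\nu})$. Theorem 3 now yields the bounds on $F_s(\mathcal X)$, after adjusting $C_1$ and $C_2$. ∎
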